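\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\epol}{\pi^{\mathrm{e}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\xrightarrow{\mathrm{p}}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}

\title{Asymptotic Normality in Off-Policy Evaluation from Bandit Data:\\
Approach from a One-Step Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study concerns \emph{off-policy evaluation} (OPE) when the data come
from a bandit algorithm whose policy need not converge. \citet{Kato2020}
showed that doubly robust scores, weighted by their estimated inverse standard
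deviations, give an asymptotically normal estimator. That proof and later
treatments rest on a central limit theorem for martingales. We give a proof of
less than one page that uses no martingale limit theorem. Because the weights
standardize every score separately, each new observation multiplies the
characteristic function by the same \emph{deterministic} number, up to a small
error, and it suffices to add up these errors. No assumption is added, and the
two sample sizes may grow at unrelated rates.
\end{abstract}

\section{Introduction}
An algorithm for the \emph{multi-armed bandit} problem chooses each action in
the light of earlier rewards. \emph{Off-policy evaluation} (OPE) uses the log
of such an algorithm to estimate the value of a different policy. The logged
samples are dependent, and the variance of the doubly robust score
\citep{Robins1994,Dudik2011} changes with the policy in use. An unweighted
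average of the scores can therefore have a non-normal limit. The main theorem
of \citet[Theorem~4]{Kato2020} states that normality is restored when each
score is divided by an estimate of its conditional standard deviation.

The existing proofs that we know for results of this kind follow two
approaches. The first is that of \citet[Appendix~C]{Kato2020}. It establishes
limits for the unconditional variances, the conditional variances, and the
realized squares of the scores. For this it uses a martingale law of large
numbers, and it ends with a martingale \emph{central limit theorem} (CLT). The
second is shorter: it checks a variance condition and a negligibility
condition, and then quotes the general CLT for martingale arrays
\citep{Luedtke2016,Bibaut2021,BibautKallus2024}. In both approaches, the
normal limit itself comes from the quoted theorem.

In this study, we observe that the estimator makes that theorem unnecessary.
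The martingale CLT is designed for sequences in which only the \emph{average}
of the conditional variances is close to one. Standardization makes
\emph{each} of them close to one. If this stronger fact is kept, the
characteristic function can be computed directly, one period at a time.

\paragraph{Contributions and Organization of this Paper:}
Our main contribution is a complete proof of Kato's theorem from Taylor's
formula, bounded convergence, and L\'evy's continuity theorem
(Section~\ref{sec:main}). Section~\ref{sec:setting} gives the setting, and
Section~\ref{sec:review} describes the machinery that the proof removes. We
also correct a closed-form expression for the variance in \citet{Kato2020}
(Section~\ref{sec:twostep}); the main proof does not depend on any such
expression.

\paragraph{Additional Related Work:}
Weighting by inverse conditional standard deviations is due to
\citet{Luedtke2016}. It was developed for bandit data by \citet{Hadad2021},
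\citet{Kato2020}, \citet{Zhan2021}, and \citet{Bibaut2021}. Theorem~1 of the
last paper is the closest later result. It assumes almost sure consistency of
the standard deviation estimates, and it allows decaying exploration, which
neither Kato's theorem nor this study covers. Recent work such as
\citet{Saco2026} and \citet{Whitehouse2026} also relies on martingale limit
theorems. The idea of comparing a dependent sum with the normal law one term
at a time is classical \citep{Levy1935,Billingsley1961}. In particular, our
Step~3 is the textbook argument for conditional variances exactly equal to one
(\citealp[Theorem~27.7]{JacodProtter2004};
\citealp[Theorem~8.19]{Moshayedi2020}), with one more error term. We claim no
novelty for that device. Our point is that this one term absorbs both the
estimated regression function and the estimated variance, so the elementary
argument applies to the feasible estimator as it stands.

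\section{Problem Setting}
\label{sec:setting}
We use the model and the estimator of \citet{Kato2020}.

\subsection{Data Generating Process}
In period $t$ we observe a covariate $X_t\in\mathcal{X}$, an action
$A_t\in\{1,\dots,K\}$, and a reward $Y_t\in\mathbb{R}$. Given the history
$\Omega_{t-1}=\{(X_s,A_s,Y_s)\}_{s<t}$, their law is
\begin{equation}
\label{eq:dgp}
(X_t,A_t,Y_t)\sim p(x)\,\pi_t(a\mid x,\Omega_{t-1})\,p(y\mid a,x).
\end{equation}
The \emph{behavior policy} $\pi_t$ is known and positive, and we abbreviate it
to $\pi_t(a\mid x)$. We also have \emph{evaluation data}
$\mathcal{E}_N=\{X'_i\}_{i=1}^N$, drawn i.i.d.\ from $p(x)$ independently of
the historical data.

\subsection{Off-Policy Evaluation}
Let $f^*(a,x)$ and $e^*(a,x)$ be the first and second moments of
$p(y\mid a,x)$. The target is the value
$\theta_0=\E[\sum_a\epol(a\mid X_1)f^*(a,X_1)]$ of a fixed \emph{evaluation
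policy} $\epol$, which may be deterministic or randomized.

\begin{assumption}
\label{asm:bdd}
For some constants $C_1$ and $C_2$, the bounds
$\epol(a\mid x)/\pi_t(a\mid x)\le C_1$ and $|Y_t|\le C_2$ hold for all $t$,
$a$, and $x$.
\end{assumption}

The doubly robust score with regression function $f$ is
\[
q_t(f)=\frac{\epol(A_t\mid X_t)}{\pi_t(A_t\mid X_t)}\big\{Y_t-f(A_t,X_t)\big\}
+\sum_{a=1}^K\epol(a\mid X_t)f(a,X_t),
\]
and we put $\sigma_t^{*2}=\mathrm{Var}(q_t(f^*)\mid\Omega_{t-1})$. Let
$\hat f_{t-1}$ be an estimator of $f^*$ computed from $\Omega_{t-1}$. Let
$g_{t,N}>0$ be any estimator of $\sigma_t^{*2}$ computed from $\Omega_{t-1}$
and $\mathcal{E}_N$. Kato's feasible weighted estimator, called FA3IPW, is
\[
\hat\theta^{\mathrm{FA3IPW}}_T
=\bigg(\sum_{t=1}^T\frac1{\sqrt{g_{t,N}}}\bigg)^{-1}
\sum_{t=1}^T\frac{q_t(\hat f_{t-1})}{\sqrt{g_{t,N}}}.
\]

\begin{remark}[Meaning of $\sigma_t^{*2}$]
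\label{rem:sigma}
\citet{Kato2020} introduces $\sigma_t^{*2}$ as the variance of the score at
$f^*$, and Step~3 of the proof there uses it as the conditional variance
defined above. The formulas of that paper leave the conditioning implicit, and
the closed form in its Theorem~2 contains an algebraic error. Our definition
does not weaken the theorem: Appendix~\ref{app:examples} shows that the
conclusion fails if $\sigma_t^{*2}$ is taken to be either that closed form or
the unconditional variance.
\end{remark}

\paragraph{Notations:}
We write $\E_{t-1}=\E[\,\cdot\mid\Omega_{t-1},\mathcal{E}_N]$. By
independence, \eqref{eq:dgp} remains valid under this conditioning. A limit in
two indices means that the smaller index tends to infinity. All functions are
jointly measurable.

\section{OPE via the Martingale CLT}
\label{sec:review}
We first recall what the existing approaches depend on; nothing in this
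section is used later. Let $z_t$ be martingale differences with conditional
variances $V_t$. The martingale CLT gives
$T^{-1/2}\sum_t z_t\dto\mathcal{N}(0,1)$ from a Lindeberg condition and
$T^{-1}\sum_tV_t\pto1$
(\citealp{Brown1971}; \citealp[Corollary~3.1]{HallHeyde1980}).

Under these conditions the individual $V_t$ may stay random. The usual proofs
therefore introduce a \emph{random} compensating factor, such as
$\exp(\frac{u^2}{2T}\sum_tV_t)$ or the product $\prod_t(1+iuz_t/\sqrt T)$ of
\citet{McLeish1974}. They stop the sequence to keep this factor integrable,
and they remove the factor by a further limiting argument. For bounded $z_t$
the stopping can be omitted, but the factor must still be introduced,
controlled, and removed. The proof below has none of these stages.

\section{OPE via a One-Step Recursion}
\label{sec:main}
We explain the idea and then give the theorem and its proof.

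\subsection{Strategy for the Proof}
Suppose that $z_t$ is bounded, with conditional mean zero and conditional
variance near one. For small $s$, the conditional mean of $e^{isz_t}$ is then
near $1-s^2/2$. This number does not depend on the past, so it factors out of
the characteristic function just as it would for independent samples. With
$s=u/\sqrt T$, the product of $T$ such factors tends to $e^{-u^2/2}$.

\subsection{Asymptotic Normality of the FA3IPW Estimator}

\begin{theorem}[{\citealp[Theorem~4]{Kato2020}}]
\label{thm:main}
Let Assumption~\ref{asm:bdd} hold, together with the following conditions:
\begin{description}
\item[(i)] $|\hat f_t|\le C_2$ and $0<1/\sqrt{g_{t,N}}\le C_3$ for a constant
$C_3$;
\item[(ii)] $\hat f_t(a,x)\pto f^*(a,x)$ as $t\to\infty$, for each $a$ and $x$;
\item[(iii)] $g_{t,N}-\sigma_t^{*2}\pto0$ as $t,N\to\infty$.
\end{description}
Then, as $T,N\to\infty$,
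\[
Z_{T,N}:=\bigg(\frac1{\sqrt T}\sum_{t=1}^T\frac1{\sqrt{g_{t,N}}}\bigg)
\Big(\hat\theta^{\mathrm{FA3IPW}}_T-\theta_0\Big)\dto\mathcal{N}(0,1).
\]
\end{theorem}

\begin{proof}
Put $\psi_t=q_t(\hat f_{t-1})-\theta_0$, $\psi_t^*=q_t(f^*)-\theta_0$, and
$z_t=\psi_t/\sqrt{g_{t,N}}$, so that $Z_{T,N}=T^{-1/2}\sum_{t=1}^Tz_t$.
Assumption~\ref{asm:bdd} and (i) give
$|\psi_t|,|\psi_t^*|\le M:=2(C_1+1)C_2$ and $|z_t|\le B:=C_3M$.

\medskip\noindent\textbf{Step 1: Conditional Mean.}
Let $f$ be $\hat f_{t-1}$ or $f^*$. Given $\Omega_{t-1}$, $\mathcal{E}_N$, and
$X_t$, the first term of $q_t(f)$ has mean
$\sum_a\epol(a\mid X_t)(f^*-f)(a,X_t)$. Adding the second term and averaging
over $X_t$ gives $\E_{t-1}[q_t(f)]=\theta_0$. Hence $\E_{t-1}[z_t]=0$ and
$\E_{t-1}[\psi_t^{*2}]=\sigma_t^{*2}$.

\medskip\noindent\textbf{Step 2: Conditional Variance.}
By Step~1,
\begin{equation}
\label{eq:var}
\big|\E_{t-1}[z_t^2]-1\big|
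=\frac{\big|\E_{t-1}[\psi_t^2-\psi_t^{*2}]+\sigma_t^{*2}-g_{t,N}\big|}{g_{t,N}}
\le C_3^2\Big(2M\,\E_{t-1}|\psi_t-\psi_t^*|+|\sigma_t^{*2}-g_{t,N}|\Big).
\end{equation}
Since $X_t$ is independent of $\hat f_{t-1}$, condition (ii) and bounded
convergence, first inside the integral and then for the integral, give
\[
\E|\psi_t-\psi_t^*|\le(C_1+1)\sum_{a=1}^K\int
\E\big|\hat f_{t-1}(a,x)-f^*(a,x)\big|\,p(x)\,dx\to0.
\]
With (iii), this shows that the left side of \eqref{eq:var} tends to zero in
probability. It is also at most $B^2+1$. Thus
$\delta_{t,N}:=\E\big|\E_{t-1}[z_t^2]-1\big|\to0$ as $t,N\to\infty$.

\medskip\noindent\textbf{Step 3: Recursion.}
Fix $u\in\mathbb{R}$ and let $T\ge u^2$. Put $s=u/\sqrt T$,
$c=1-s^2/2\in[0,1]$, and $\varphi_t=\E[e^{is(z_1+\dots+z_t)}]$, with
$\varphi_0=1$. Taylor's bound $|e^{iy}-1-iy+y^2/2|\le|y|^3/6$ and
$\E_{t-1}[z_t]=0$ give
\[
|\varphi_t-c\,\varphi_{t-1}|
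=\Big|\E\Big[e^{is(z_1+\dots+z_{t-1})}\big(\E_{t-1}[e^{isz_t}]-c\big)\Big]\Big|
\le\frac{s^2}{2}\delta_{t,N}+\frac{|s|^3B^3}{6}.
\]
Because $\varphi_T-c^T=\sum_{t=1}^Tc^{T-t}(\varphi_t-c\,\varphi_{t-1})$, it
follows that
\begin{equation}
\label{eq:bound}
\bigg|\E\big[e^{iuZ_{T,N}}\big]-\Big(1-\frac{u^2}{2T}\Big)^T\bigg|
\le\frac{u^2}{2}\cdot\frac1T\sum_{t=1}^T\delta_{t,N}+\frac{|u|^3B^3}{6\sqrt T}.
\end{equation}
For $\eta>0$, Step~2 provides $m$ with $\delta_{t,N}\le\eta$ whenever
$t,N\ge m$. For $N\ge m$, the average in \eqref{eq:bound} is then at most
$\eta+m(B^2+1)/T$. Therefore $\E[e^{iuZ_{T,N}}]\to e^{-u^2/2}$ as
$T,N\to\infty$, and L\'evy's continuity theorem completes the proof.
\end{proof}

\begin{remark}[Role of Condition (ii)]
Condition (ii) serves only to show that $\sigma_t^{*2}$ is close to
$\E_{t-1}[\psi_t^2]$, the conditional variance of the fitted score. If (iii)
is stated for the latter variance, Step~2 is immediate and (ii) can be
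dropped, as in \citet{Bibaut2021}. The average in \eqref{eq:bound} is the
expected value of the quantity in condition (C3$'$) of \citet{Luedtke2016},
who use that condition to prove efficiency.
\end{remark}

\begin{remark}[Sample Splitting]
Let $n=\lfloor rT\rfloor$ with $0<r<1$. By \eqref{eq:dgp}, the pair
$(\Omega_n,\{X_t\}_{t=n+1}^T)$ has the same law as
$(\Omega_n,\mathcal{E}_{T-n})$. Theorem~\ref{thm:main} with $(n,T-n)$ in place
of $(T,N)$ thus also gives the sample-splitting version in
\citet[Appendix~D]{Kato2020}.
\end{remark}

\section{Two-step Estimation of the Variance}
\label{sec:twostep}
Theorem~\ref{thm:main} takes (iii) as a hypothesis. As a supplement, we show
that Kato's two-step construction satisfies it after one correction. The first
term of $q_t(f^*)$ is centered given $X_t$ and $\Omega_{t-1}$. Hence
$\sigma_t^{*2}=\int h_t(x)p(x)\,dx$, where
$h_t(x)=\E[\psi_t^{*2}\mid X_t=x,\Omega_{t-1}]$ equals
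\begin{equation}
\label{eq:h}
\sum_{a=1}^K\frac{\epol(a\mid x)^2}{\pi_t(a\mid x)}
\big\{e^*(a,x)-f^*(a,x)^2\big\}
+\bigg(\sum_{a=1}^K\epol(a\mid x)f^*(a,x)-\theta_0\bigg)^2.
\end{equation}
In \citet{Kato2020}, the last sum stands outside the square. For a
deterministic $\epol$, this overstates the variance by $(K-1)\theta_0^2$.

In the first step, compute
$\tilde\theta_t=t^{-1}\sum_{j=1}^tq_j(\hat f_{j-1})$, with
$\tilde\theta_0=0$, and an estimator $\hat e_t$ of $e^*$ from $\Omega_t$. In
the second step, let $\hat h_t$ be \eqref{eq:h} with
$(\hat f_{t-1},\hat e_{t-1},\tilde\theta_{t-1})$ in place of
$(f^*,e^*,\theta_0)$, and set
$g_{t,N}=\max\{N^{-1}\sum_{i=1}^N\hat h_t(X_i'),\,\epsilon\}$.

\begin{proposition}
\label{prp:var}
Let Assumption~\ref{asm:bdd} hold, and let $0<\epsilon\le\sigma_t^{*2}$ for
all $t$. If $\hat f_t$ and $\hat e_t$ are uniformly bounded and converge
pointwise in probability to $f^*$ and $e^*$, then this $g_{t,N}$ satisfies
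condition (iii).
\end{proposition}
Appendix~\ref{app:var} contains the proof.

\section{Conclusion}
We proved the asymptotic normality of the FA3IPW estimator under its original
hypotheses without martingale limit theory. Once the scores are standardized
period by period, two conditional moments and one telescoping sum are enough.

\section*{Broader Impact}
Intervals from adaptive experiments inform decisions about treatments and
services, so their justification should be easy to audit. The guarantee here
is asymptotic and requires correctly recorded behavior policies.
Implementations should use the variance formula \eqref{eq:h}.

\appendix

\section{Proof of Proposition~\ref{prp:var}}
\label{app:var}
\begin{proof}
All quantities in \eqref{eq:h} and their estimates are uniformly bounded. So,
for a constant $C$,
\[
|\hat h_t(x)-h_t(x)|\le C\bigg(|\tilde\theta_{t-1}-\theta_0|
+\sum_{a=1}^K\big(|\hat f_{t-1}-f^*|+|\hat e_{t-1}-e^*|\big)(a,x)\bigg).
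\]
The $\psi_t$ are bounded, and by Step~1 they are centered and uncorrelated.
Thus $\E[(\tilde\theta_t-\theta_0)^2]=O(1/t)$. Bounded convergence, as in
Step~2, now gives $\E|\hat h_t(X_1')-h_t(X_1')|\to0$. Given $\Omega_{t-1}$,
the variables $h_t(X_i')$ are i.i.d.\ with values in $[0,M^2]$ and mean
$\sigma_t^{*2}$. Taking the maximum with $\epsilon\le\sigma_t^{*2}$ cannot
increase the distance to $\sigma_t^{*2}$. Hence, as $t,N\to\infty$,
\[
\E|g_{t,N}-\sigma_t^{*2}|
\le\E|\hat h_t(X_1')-h_t(X_1')|+\frac{M^2}{\sqrt N}\to0.\qedhere
\]
\end{proof}

\section{Details of Remark~\ref{rem:sigma}}
\label{app:examples}
Take a constant covariate, $K=2$, and $\epol(1)=1$. Under either action, let
the reward be $0$ or $2$ with equal probability. Take $\hat f_t=f^*=1$ and
$g_{t,N}=3$. Then $\theta_0=1$, and
$\psi_t=\psi_t^*=\mathbf{1}[A_t=1](Y_t-1)/\pi_t(1)$ has conditional variance
$1/\pi_t(1)$. Assumption~\ref{asm:bdd}, (i), and (ii) hold in both examples
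below.

\paragraph{The Closed Form:}
Let $\pi_t(1)=1/2$. The expression in \citet[Theorem~2]{Kato2020} equals
$2+0+1=g_{t,N}$. However, the $\psi_t$ are i.i.d.\ with variance $2$, so
$Z_{T,N}\dto\mathcal{N}(0,2/3)$.

\paragraph{The Unconditional Variance:}
This example is of the type discussed by
\citet[Section~3.1.1]{BibautKallus2024}. Let $\pi_1(1)=1/2$. For $t\ge2$, let
$\pi_t(1)=1/2$ if $Y_1=0$ and $\pi_t(1)=1/4$ if $Y_1=2$. Then
$\mathrm{Var}(\psi_t^*)=3=g_{t,N}$ for $t\ge2$. Given $Y_1$, the later scores
are i.i.d., so $Z_{T,N}$ converges to the equal mixture of
$\mathcal{N}(0,2/3)$ and $\mathcal{N}(0,4/3)$. This law has fourth moment
$10/3$ and is therefore not $\mathcal{N}(0,1)$.

\end{document}
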